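# The Speed of the Steepest Descent Method for Forward-Backward SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cvitanić and Zhang solve scalar forward-backward SDEs (no drift, generator independent of $Z$, bounded smooth coefficients, nondegenerate volatility) by steepest descent on the terminal mismatch. They reach accuracy $\varepsilon$ in polynomially many steps, although the loss satisfies a Polyak–Łojasiewicz inequality. We ask, for the same equations, whether this slow rate is real. If the initial mismatch is bounded in $L^q$, $q>2$, then $O(\varepsilon^{-\Gamma/(q-2)})$ steps suffice, with $\Gamma$ independent of $q$. For step sizes in $(0,\frac12]$ fixed in advance and the worst such start, the form of this bound is sharp, and $\Gamma$ must be arbitrarily large for suitable equations. For these equations every constant step size diverges from some starts arbitrarily close to the solution. However, once the coefficients are truncated for large $|y|$, which does not change the solution, every sufficiently small constant step converges geometrically from every square integrable start. The time-discretized algorithm then needs $O(\log(1/\varepsilon))$ steps, on any horizon and without weak coupling or monotonicity.

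**Keywords:** Forward-backward SDEs, steepest descent, Polyak–Łojasiewicz inequality, rate of convergence, lower bounds.

**Mathematics Subject Classification.** Primary: 60H35; Secondary: 60H10, 65C30, 49M05.

## 1 Introduction

Forward-backward SDEs (FBSDEs) of the form

$$\begin{cases} X_t=x+\int_0^t b(s,X_s,Y_s,Z_s)ds+\int_0^t\sigma(s,X_s,Y_s)dW_s;\\ Y_t=g(X_T)+\int_t^T f(s,X_s,Y_s,Z_s)ds-\int_t^T Z_sdW_s\end{cases}\tag{1.1}$$

arise in stochastic control and represent quasilinear parabolic PDEs; see Ma–Yong [9]. They are hard to simulate because neither line can be solved before the other. Cvitanić–Zhang [5] proposed a shooting method for the scalar equation

$$X_t=x+\int_0^t\sigma(s,X_s,Y_s)dW_s;\qquad Y_t=g(X_T)+\int_t^Tf(s,X_s,Y_s)ds-\int_t^TZ_sdW_s.\tag{1.2}$$

One guesses $(y_0,z)$ for $(Y_0,Z)$, runs both equations forward to obtain $(X^0,Y^0)$, and minimizes

$$V(y_0,z)\triangleq\tfrac12E\{|Y^0_T-g(X^0_T)|^2\}$$

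by steepest descent. Each step costs one decoupled FBSDE. The same loss later became the basis of the deep BSDE method of E–Han–Jentzen [6].

The analysis in [5] rests on the inequality $\|\nabla V\|^2\ge cV$, which holds for every horizon and every strength of coupling. This is the Polyak–Łojasiewicz inequality. It forces exponential decay along the gradient flow. For a function with Lipschitz gradient it also gives $V\le\varepsilon^2$ after $O(\log(1/\varepsilon))$ steps of constant size (Polyak [11]). Yet the $k$-th step in [5] has size of order $1/(k+\varepsilon^{-1})$, and the number of steps obtained is $C_1\varepsilon^{-C_2}$. That proof uses the start only through a bound on the fourth moment of its mismatch. Is the gap between $\log(1/\varepsilon)$ and $\varepsilon^{-C_2}$ a defect of the proof or a property of the method?

To our knowledge this question has not been studied, and the bound in [5] has not been improved. Han–Long [7] and Bender–Flierl [2] bound the error by the loss, but do not treat its minimization, which can fail in experiments [1]. Geometric rates are known for other iterations under structural conditions. Bender–Zhang [3] assume weak coupling or monotonicity. Reisinger–Stockinger–Zhang [12] prove linear convergence and stability of a policy gradient method for an uncontrolled diffusion coefficient, under smallness, convexity or dissipativity conditions. Chassagneux–Crisan–Delarue [4] reach long horizons by nesting Picard iterations on short intervals. The exponential rates in [14] and [17] concern gradient flows, where no step size has to be chosen.

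Our answer has three parts. All concern (1.2) under Assumption 1.1 below, which is the setting of [5].

1. If the initial mismatch is bounded in $L^q$, $q>2$, a suitable $\varepsilon$-dependent step size gives $V\le\varepsilon^2$ in $O(\varepsilon^{-\Gamma/(q-2)})$ steps, with $\Gamma$ independent of $q$ (Theorem 3.2). For the start $(0,0)$ used in [5], this is $O(\varepsilon^{-\delta})$ for every $\delta>0$.

2. For every $\beta\ge1$ there is an equation for which any step sizes in $(0,\frac12]$, fixed in advance, need at least $c_q\varepsilon^{-2(1+\beta)/(q-2)}$ steps from the worst such start (Theorem 3.5). So under a fourth moment bound the polynomial rate is real, and no universal exponent is possible. For this equation every constant step size diverges from some starts arbitrarily close to the solution.

3. Suppose in addition that $\sigma_y$ and $f_y$ tend to zero uniformly as $|y|\to\infty$. Then every sufficiently small constant step converges geometrically from every square integrable start. This is stable under $L^2$ errors in the gradient and under time discretization (Theorems 4.4 and 5.1).

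Since $Y$ is bounded, the extra condition in part 3 can always be arranged by truncation. The worst-case speed of the method is thus decided by the values of the coefficients in a region that the solution never visits.

Part 3 does not follow from Polyak's theorem, because even under the extra condition $\nabla V$ need not be Lipschitz in any neighborhood of the solution (Example 2.2). This is an instance of the two-norm discrepancy of optimal control [15]. We replace $V$ by a smooth Lyapunov function, obtained by cutting off the error at many dyadic levels and averaging. The averaging is in the spirit of the commutator estimates of Rochberg–Weiss [13].

Part 2 exploits the fact that switching between stable linear systems can be unstable [8]. Patel–Berahas [10] construct, for given diminishing steps, functions with locally Lipschitz gradient on which gradient descent diverges. Our example is the loss of one fixed BSDE, satisfies the Polyak–Łojasiewicz inequality, and does not depend on the steps.

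Three limitations should be stated. The lower bound does not cover line searches. We do not decide whether a fixed step converges from the particular start $(0,0)$ when the coefficients are not truncated. Finally, the iterates remain non-Markovian, so we count conditional expectations and not the cost of computing them.

Let $W$ be a Brownian motion and $\{\mathcal F_t\}$ its augmented filtration. Except in §6, all processes are scalar and we impose

**Assumption 1.1** *The functions $\sigma,f,g$ are bounded and smooth with bounded derivatives, and $\sigma^2$ is bounded away from zero.*

Then (1.2) has a unique solution $(X,Y,Z)$, and $Y,Z$ are bounded (see [5], [9]). Unless stated otherwise, $C,c>0$ are constants that depend only on $T$ and the coefficients. Further dependence is shown by subscripts. We shall use the following known facts. Part (i) is [5, Theorem 2.1]. Part (ii) is the well-posedness theorem of Zhang [16], in the form in which it is applied in the proof of [5, Lemma 2.3].

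**Theorem 1.2** *(i) For every $(y_0,z)$,*

$$E\Big\{\sup_t\big[|X_t-X^0_t|^2+|Y_t-Y^0_t|^2\big]+\int_0^T|Z_t-z_t|^2dt\Big\}\le CV(y_0,z).$$

*(ii) Let $\sigma_x,\sigma_y,f_x,f_y$ stand for arbitrary bounded progressively measurable processes, and $g'$ for a bounded $\mathcal F_T$-measurable variable. For $\eta\in L^2(\mathcal F_T)$ consider the linear BSDE*

$$\begin{cases}\bar Y_t=\eta-\int_t^T[f_y\bar Y_s+\sigma_y\tilde Z_s]ds-\int_t^T\bar Z_sdW_s;\\ \tilde Y_t=g'\eta+\int_t^T[f_x\bar Y_s+\sigma_x\tilde Z_s]ds-\int_t^T\tilde Z_sdW_s.\end{cases}\tag{1.3}$$

*Then $|\bar Y_0|^2+E\int_0^T|\bar Z_t|^2dt\ge\kappa^2E|\eta|^2$, where $\kappa>0$ depends only on $T$ and the bounds.*

In §2 we collect estimates for the control problem. The polynomial upper and lower bounds are proved in §3, and the geometric rate in §4. In §5 we treat the time-discretized algorithm, and in §6 the general equation (1.1).

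## 2 The Control Problem

Write $L^p\triangleq L^p(\mathcal F_T)$ and $E_t\triangleq E\{\cdot|\mathcal F_t\}$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2$. By martingale representation we may identify a control $(y_0,z)$ isometrically with

$$\xi\triangleq y_0+\int_0^Tz_tdW_t\in L^2.$$

The forward system then reads

$$X^\xi_t=x+\int_0^t\sigma(s,X_s^\xi,Y_s^\xi)dW_s;\qquad Y^\xi_t=E_t\xi-\int_0^tf(s,X^\xi_s,Y^\xi_s)ds.\tag{2.1}$$

Thus $V(\xi)=\frac12\|F(\xi)\|^2$, where the mismatch is

$$F(\xi)\triangleq\xi+B(\xi),\qquad B(\xi)\triangleq-g(X_T^\xi)-\int_0^Tf(t,X^\xi_t,Y^\xi_t)dt.$$

The true control $\hat\xi\triangleq Y_0+\int_0^TZ_tdW_t$ satisfies $F(\hat\xi)=0$, so it is bounded.

We use the following standard estimate. If $S_0=0$ and $dS_t=[a^1_tS_t+\phi_t]dt+[a^2_tS_t+\psi_t]dW_t$ with bounded matrices $a^1,a^2$, then for $1\le p<\infty$,

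$$\Big\|\sup_t|S_t|\Big\|_p\le C_p\Big\|\int_0^T|\phi_t|dt+\Big(\int_0^T|\psi_t|^2dt\Big)^{1/2}\Big\|_p.\tag{2.2}$$

It follows from the Burkholder–Davis–Gundy inequality on consecutive short intervals. The proof is unchanged if $S_t$ in the coefficients is replaced by $S_{\pi(t)}$ with $\pi(t)\le t$.

Fix $\xi$ and evaluate the derivatives of the coefficients along $(X^\xi,Y^\xi)$. For an adapted input process $v$, let $S=(S^1,S^2)$ solve

$$dS^1_t=[\sigma_xS^1_t+\sigma_y(S^2_t+v_t)]dW_t;\qquad dS^2_t=-[f_xS^1_t+f_y(S^2_t+v_t)]dt;\qquad S_0=0.\tag{2.3}$$

Denote $\mathcal A_\xi v\triangleq S^2_T-g'(X^\xi_T)S^1_T$. By (2.2),

$$\|\mathcal A_\xi v\|_p+\Big\|\sup_t|S_t|\Big\|_p\le C_p\Big\|\Big(\int_0^T[|\sigma_y|+|f_y|]^2|v_t|^2dt\Big)^{1/2}\Big\|_p.\tag{2.4}$$

For $h\in L^2$ put

$$A_\xi h\triangleq\mathcal A_\xi(E_\cdot h),\qquad\rho_\xi(h)\triangleq B(\xi+h)-B(\xi)-A_\xi h.$$

**Lemma 2.1** *For all $\xi,h\in L^2$ we have $|B(\xi)|\le C$ and*

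$$\|B(\xi+h)-B(\xi)\|_p+\|A_\xi h\|_p+\|A_\xi^*h\|_p\le C_p\|h\|_p,\qquad1<p<\infty;\tag{2.5}$$

$$\|\rho_\xi(h)\|_p\le C_p\|h\|_{2p}^2,\qquad1\le p<\infty.\tag{2.6}$$

*Proof.* The first claim holds because $f,g$ are bounded. The bound on $A_\xi$ follows from (2.4) and Doob's inequality, and the bound on $A_\xi^*$ by duality. The process

$$\Delta_t\triangleq(X^{\xi+h}_t-X_t^\xi,\ Y_t^{\xi+h}-Y_t^\xi-E_th)$$

solves (2.3) with $v=E_\cdot h$ and with averaged derivatives as coefficients. Hence $\|\sup_t|\Delta_t|\|_p\le C_p\|h\|_p$, which completes (2.5).

By Taylor's formula, $\Delta-S$ solves a linear equation as in (2.2) with $|\phi_t|+|\psi_t|\le C[|\Delta_t|^2+|E_th|^2]$. Moreover $|\rho_\xi(h)|\le C[|\Delta_T-S_T|+|\Delta_T|^2]$. This gives (2.6). ■

For every $K>0$ the lemma yields

$$|\langle F(\xi),\rho_\xi(h)\rangle|\le CK\|h\|^2+C\|F(\xi)1_{\{|F(\xi)|>K\}}\|\,\|h\|.$$

So this term is $o(\|h\|)$, and $V$ is Fréchet differentiable with

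$$\nabla V(\xi)=(I+A_\xi^*)F(\xi).$$

Applying Itô's formula to $\bar Y_t(S^2_t+E_th)-\tilde Y_tS^1_t$, as in [5, Lemma 2.2], we get from (1.3)

$$(I+A_\xi^*)\eta=\bar Y_0+\int_0^T\bar Z_tdW_t.\tag{2.7}$$

Theorem 1.2 and (2.5) therefore imply

$$\|(I+A_\xi^*)\eta\|\ge\kappa\|\eta\|,\qquad c\|\xi-\hat\xi\|\le\|F(\xi)\|\le C\|\xi-\hat\xi\|.\tag{2.8}$$

The steepest descent method with step sizes $\lambda_k>0$ is

$$\xi_{k+1}\triangleq\xi_k-\lambda_k\nabla V(\xi_k).\tag{2.9}$$

**Example 2.2** Let $T=3$, $x=0$, $f=0$, $g=\sin$ and $\sigma=1+\alpha(t)(1+\tanh y)$, where $\alpha\ge0$ is smooth, nonzero and supported in $(1,2)$. We claim that $\nabla V$ is not Lipschitz in any ball around $\hat\xi$.

Let $\zeta\triangleq\sin(W_3-W_2)$, $\Omega_0\in\mathcal F_1$, and $\xi_{\theta,L}\triangleq\hat\xi+1_{\Omega_0}(\theta+L\zeta)$ for real $\theta,L$. The corresponding $X$ does not depend on $L$, and on $\Omega_0$ it equals $X^{(\theta)}\triangleq X^{\hat\xi+\theta}$. Hence, up to a term independent of $\theta$,

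$$V(\xi_{\theta,L})-V(\xi_{\theta,0})=-L\,E\{\zeta^2\}\,E\{1_{\Omega_0}\cos X^{(\theta)}_2\}.$$

The continuous function $\theta\mapsto E\cos X_2^{(\theta)}$ has different finite limits at $\pm\infty$, so it is not affine. Thus some second difference $\Xi\triangleq\cos X_2^{(\theta+d)}-2\cos X_2^{(\theta)}+\cos X_2^{(\theta-d)}$ has nonzero mean. By partitioning $\Omega$ we find sets $\Omega_0$ of arbitrarily small positive probability with $|E\{1_{\Omega_0}\Xi\}|\ge|E\Xi|P(\Omega_0)$.

If $\nabla V$ were $\Lambda$-Lipschitz near $\hat\xi$, then for small $P(\Omega_0)$ the second differences of $V(\xi_{\cdot,L})$ and $V(\xi_{\cdot,0})$ would both be at most $\Lambda d^2P(\Omega_0)$ in modulus. This gives $LE\{\zeta^2\}|E\Xi|\le2\Lambda d^2$ for every $L$, which is impossible.

## 3 The Polynomial Rate

### 3.1 The Upper Bound

Denote $H_\xi\triangleq(I+A_\xi)(I+A_\xi^*)$. To first order, a step of size $\lambda$ multiplies the mismatch by $I-\lambda H_\xi$. For small $\lambda$ these operators contract $L^2$, by (2.8). We show that they contract every $L^q$ at a common rate.

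**Lemma 3.1** *There exists $\bar\lambda\in(0,1]$ with the following property. For each $q>2$ there is a norm $\|\cdot\|_{(q)}$, equivalent to $\|\cdot\|_q$, such that for all $\xi\in L^2$, $\eta\in L^q$ and $0<\lambda\le\bar\lambda$,*

$$\|(I-\lambda H_\xi)\eta\|_{(q)}\le(1-\tfrac12\kappa^2\lambda)\|\eta\|_{(q)}.$$

*Proof.* Fix $\xi$. For $s\le t$ denote

$$A^{s,t}h\triangleq\mathcal A_\xi(1_{[s,t)}E_\cdot h),\qquad D_t\triangleq I+A^{t,T},\qquad H^t\triangleq D_tD_t^*,\qquad[\eta]_t\triangleq\big\|(E_t|\eta|^2)^{1/2}\big\|_q.$$

Then $H^0=H_\xi$ and $\|E_t\eta\|_q\le[\eta]_t\le[\eta]_T=\|\eta\|_q$.

*Step 1.* The operator $D_t$ is obtained from $I+A_\xi$ by setting $\sigma_x,\sigma_y,f_x,f_y$ to zero before time $t$. So Theorem 1.2(ii) and (2.7) give $\kappa^2I\le H^t\le\bar\lambda^{-1}I$, for a constant $\bar\lambda\in(0,1]$.

Moreover, $D_t$ commutes with multiplication by indicators of sets in $\mathcal F_t$, and hence so does $D_t^*$. Any bounded operator $Q$ on $L^2$ with this property satisfies $E_t|Q\eta|^2\le\|Q\|^2E_t|\eta|^2$. Therefore

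$$[(I-\lambda H^t)\eta]_t\le(1-\kappa^2\lambda)[\eta]_t,\qquad[D_t^*\eta]_t\le C[\eta]_t.\tag{3.1}$$

*Step 2.* We show that for $s\le t$,

$$\|(H^s-H^t)\eta\|_q\le C_q\sqrt{t-s}\,[\eta]_t.\tag{3.2}$$

Note that $H^s-H^t=D_s(A^{s,t})^*+A^{s,t}D_t^*$. Let $S$ solve (2.3) with input $1_{[s,t)}E_\cdot h$. By (2.4) and Doob's inequality,

$$\|A^{s,t}h\|_p+\|S_t\|_p\le C_p\sqrt{t-s}\,\|E_th\|_p,\qquad1<p<\infty.$$

With $p=q$ and (3.1), this bounds $A^{s,t}D_t^*\eta$ as required.

After time $t$ the equation for $S$ is homogeneous, so $E_t|A^{s,t}h|^2\le C|S_t|^2$. With $p=q/(q-1)$, the conditional Cauchy–Schwarz inequality and Hölder's inequality give

$$|\langle\eta,A^{s,t}h\rangle|\le C[\eta]_t\|S_t\|_p\le C_q\sqrt{t-s}\,[\eta]_t\|h\|_p.$$

Thus $\|(A^{s,t})^*\eta\|_q\le C_q\sqrt{t-s}\,[\eta]_t$. Since $D_s$ is bounded on $L^q$, (3.2) follows.

*Step 3.* Let $t_j\triangleq jT/m$. For $j\ge1$ write $H^0=H^{t_j}+(H^{t_{j-1}}-H^{t_j})+(H^0-H^{t_{j-1}})$. Then

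$$[(I-\lambda H_\xi)\eta]_{t_j}\le\big(1-\kappa^2\lambda+C_q\lambda\sqrt{T/m}\big)[\eta]_{t_j}+C_q\lambda\sqrt T\,[\eta]_{t_{j-1}}.$$

For $j=0$ we have (3.1). Choose $m$ and $\theta>0$ so that $C_q\sqrt{T/m}+C_q\sqrt T\theta\le\kappa^2/2$. The norm $\|\eta\|_{(q)}\triangleq\sum_{j=0}^m\theta^j[\eta]_{t_j}$ does not depend on $\xi$ and has the required property. ■

**Theorem 3.2** *There exist $c,C,\Gamma>0$, independent of $q$, such that the following holds. Let $q>2$, $K\ge1$, $\|F(\xi_0)\|_q\le K$ and $\lambda_k\equiv\lambda\le\bar\lambda$. Then*

$$\|F(\xi_k)\|\le C_qK\Big[e^{-c\lambda k}+(\lambda K)^{\frac q2-1}e^{C\lambda k}\Big],\qquad k\ge0.\tag{3.3}$$

*Consequently, for $0<\varepsilon<1$ there are $\lambda$ and $N\le C_{q,K}\,\varepsilon^{-\Gamma/(q-2)}$, the same for all such $\xi_0$, with $V(\xi_N)\le\varepsilon^2$.*

*Proof.* Write $R_k\triangleq F(\xi_k)$, and abbreviate the subscript $\xi_k$ to $k$. With $h_k\triangleq-\lambda(I+A_k^*)R_k$ we have

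$$R_{k+1}=(I-\lambda H_k)R_k+\rho_k(h_k).$$

We split $R_k=R_k'+R_k''$. Fix a level $a>0$, let $R_0'\triangleq R_0$ and $R_0''\triangleq0$, and define

$$\begin{aligned}h_k'&\triangleq-\lambda(I+A_k^*)R_k',\qquad r_k\triangleq\rho_k(h_k');\\ R'_{k+1}&\triangleq(I-\lambda H_k)R_k'+r_k1_{\{|r_k|\le a\}};\\ R''_{k+1}&\triangleq(I-\lambda H_k)R_k''+[\rho_k(h_k)-\rho_k(h_k')]+r_k1_{\{|r_k|>a\}}.\end{aligned}$$

By (2.5) and (2.6),

$$\|r_k1_{\{|r_k|\le a\}}\|_q\le a^{1/2}\|r_k\|_{q/2}^{1/2}\le C_qa^{1/2}\lambda\|R_k'\|_q.$$

Take $a$ small, depending on $q$. Lemma 3.1 then gives $\|R'_{k+1}\|_{(q)}\le(1-\frac14\kappa^2\lambda)\|R'_k\|_{(q)}$. Hence $\|R_k'\|_q\le C_qKe^{-c\lambda k}$ with $c=\kappa^2/4$.

Next, by (2.5),

$$\|r_k1_{\{|r_k|>a\}}\|\le a^{1-q/2}\|r_k\|_q^{q/2}\le C_q(\lambda K)^{q/2}.$$

The map $\rho_k$ is $C$-Lipschitz on $L^2$, so

$$\|R''_{k+1}\|\le(1+C\lambda)\|R_k''\|+C_q(\lambda K)^{q/2},$$

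with $C$ independent of $q$. Summing this recursion proves (3.3).

With the constants of (3.3), where we may assume $C_q\ge1$, choose

$$\lambda\triangleq c_{q,K}\,\varepsilon^{2(1+C/c)/(q-2)},\qquad N\triangleq\big\lceil(c\lambda)^{-1}\log(2C_qK/\varepsilon)\big\rceil.$$

If $c_{q,K}$ is small, each of the two terms in (3.3) is at most $\varepsilon/2$ for $k=N$. The last claim follows with $\Gamma\triangleq3+2C/c$. ■

Since $F(0)$ is bounded, every $q$ is allowed for $\xi_0=0$. From this start $O(\varepsilon^{-\delta})$ steps suffice, for every $\delta>0$.

### 3.2 A Planar Reduction

For the lower bound we take

$$T=5,\qquad\sigma=1,\qquad g=0,\qquad f(t,y)=\alpha(t)\sin y.\tag{3.4}$$

Here $\alpha\ge0$ is smooth, is supported in $(1,2)\cup(3,4)$, and has integral $\log\gamma$ over each of the two intervals, where $\gamma>1$. The solution is $Y=Z=0$, so $\hat\xi=0$.

Let $\Phi$ be the flow of $\dot y=-\sin y$ at time $\log\gamma$. It is odd and real analytic, $\Phi(y)-y$ is $2\pi$-periodic, and $\gamma^{-1}\le\Phi'\le\gamma$. It fixes each point $j\pi$, with derivative $\gamma^{-1}$ for even $j$ and $\gamma$ for odd $j$.

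Put $(p_1,p_2)\triangleq(\frac89,\frac19)$ and $\bar a\triangleq p_1a_1+p_2a_2$ for $a\in\mathbb R^2$. Define a map $\varphi$ and matrices $J(a)$ by

$$y_i\triangleq a_i-\bar a+\Phi(\bar a),\qquad\varphi_i(a)\triangleq\Phi(y_i);$$

$$(J(a)\omega)_i\triangleq v_i+[\Phi'(\bar a)-1]\bar v,\qquad\text{where }v_i\triangleq\Phi'(y_i)\omega_i.$$

Both $\varphi(a)-a$ and $J(a)$ are periodic with respect to $18\pi\mathbb Z^2$, and $c|a|\le|\varphi(a)|\le C|a|$.

Let $\Omega_0\in\mathcal F_1$ and $\zeta\triangleq\operatorname{sign}(W_5-W_4)$. Let $\iota$ be a function of $W_3-W_2$ with $P(\iota=i)=p_i$. Consider the controls

$$\xi=1_{\Omega_0}a_\iota+\theta\zeta,\qquad a\in\mathbb R^2,\quad\theta\in\mathbb R.\tag{3.5}$$

Since $E_t\xi$ is constant in $t$ on $[1,2]$ and on $[3,4]$, we find successively $Y^\xi_1=1_{\Omega_0}\bar a$, $Y^\xi_2=1_{\Omega_0}\Phi(\bar a)$, $Y^\xi_3=1_{\Omega_0}y_\iota$, and

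$$F(\xi)=1_{\Omega_0}\varphi_\iota(a)+\theta\zeta.\tag{3.6}$$

In (1.3) with $\eta=F(\xi)$ we have $\tilde Y=\tilde Z=0$ and $\bar Y_t=E_t\{\eta\exp(-\int_t^5f_yds)\}$. With $v_i=\Phi'(y_i)\varphi_i(a)$ this gives

$$\bar Y_4=1_{\Omega_0}\varphi_\iota(a),\quad\bar Y_3=1_{\Omega_0}v_\iota,\quad\bar Y_2=1_{\Omega_0}\bar v,\quad\bar Y_1=1_{\Omega_0}\Phi'(\bar a)\bar v.$$

Also $\bar Z=0$ on $[1,2]\cup[3,4]$, and $\bar Y$ has no drift elsewhere. By (2.7),

$$\nabla V(\xi)=\bar Y_1+(\bar Y_3-\bar Y_2)+(\bar Y_5-\bar Y_4)=1_{\Omega_0}(J(a)\varphi(a))_\iota+\theta\zeta.$$

So (2.9) preserves the form (3.5), and whatever $\Omega_0$ is, it acts by

$$a^{k+1}=\mathcal T_{\lambda_k}(a^k),\qquad\theta_{k+1}=(1-\lambda_k)\theta_k,\qquad\text{where }\mathcal T_\lambda(a)\triangleq a-\lambda J(a)\varphi(a).\tag{3.7}$$

Far from the origin, $\mathcal T_\lambda$ is close to a linear map whose matrix is selected by the position of $a$ modulo the lattice. We show that a suitable selection always expands. In the rest of this section $\mathbb R^2$ carries the norm

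$$|a|\triangleq\max(|\ell_1(a)|,|\ell_2(a)|),\qquad\ell_1(a)\triangleq6a_1+a_2,\quad\ell_2(a)\triangleq-3a_1+2a_2,$$

with closed balls $\mathbb B(m,r)$. Its unit sphere consists of the four sides $\Sigma_\ell\triangleq\{\omega:\ell(\omega)=|\omega|=1\}$, where $\ell\in\{\pm\ell_1,\pm\ell_2\}$.

**Lemma 3.3** *Let $\mu>0$. If $\gamma$ is large enough, then for each $\ell$ and each $\omega\in\Sigma_\ell$ there is a point $a$ at which $\ell(J(a)\omega)<-\mu$ and the map $J(\cdot)\omega$ has an invertible derivative.*

*Proof.* *Step 1.* We first obtain the inequality. By linearity it suffices to treat $\ell_1$ and $\ell_2$. Note that $15\omega_1=2\ell_1(\omega)-\ell_2(\omega)$ and $5\omega_2=\ell_1(\omega)+2\ell_2(\omega)$. Hence $\omega_1\ge\frac1{15}$ on $\Sigma_{\ell_1}$ and $\omega_2\ge\frac15$ on $\Sigma_{\ell_2}$.

At $a=(\pi,-8\pi)$ we have $\bar a=0$, and at $a=(0,9\pi)$ we have $\bar a=\pi$. In both cases $y=a$. As $\gamma\to\infty$, uniformly on the unit sphere,

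$$\gamma^{-1}J(\pi,-8\pi)\omega\to\frac{\omega_1}9(1,-8),\qquad\gamma^{-2}J(0,9\pi)\omega\to\frac{\omega_2}9(1,1).$$

Since $\ell_1(1,-8)=-2$ and $\ell_2(1,1)=-1$, for large $\gamma$ the inequality holds at one of these two points, and so on an open set.

*Step 2.* The Jacobian determinant of $J(\cdot)\omega$ is real analytic. It is therefore enough to find one point of the plane where it does not vanish. The map $J(\cdot)\omega$ is the gradient of $\sum_ip_i\omega_i\varphi_i$ for the inner product with weights $p_i$. The Hessian of this function is the quadratic form

$$p_1\omega_1\Phi''(y_1)(dy_1)^2+p_2\omega_2\Phi''(y_2)(dy_2)^2+\bar v\,\Phi''(\bar a)(d\bar a)^2,\qquad v_i=\Phi'(y_i)\omega_i.$$

Any two of $dy_1,dy_2,d\bar a$ are linearly independent, so the form is nondegenerate when exactly one of its three coefficients vanishes. Note that $\Phi''(0)=0$ and that the zeros of $\Phi''$ are isolated. If $\omega_1\omega_2\ne0$, take $a=(t,-8t)$ with $\Phi''(t)\Phi''(8t)\ne0$. If only $\omega_i$ is nonzero, take any point with $\Phi''(y_i)\Phi''(\bar a)\ne0$. ■

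The next lemma shows that true orbits can realize the expanding selection.

**Lemma 3.4** *Let $\mu,\gamma$ be as in Lemma 3.3. There exist $\delta\in(0,\frac12]$ and $C_*\ge1$ with the following property. If $\lambda>0$, $|m|\ge s$ and $C_*\le r\le\delta s$, then for some $m'$ with $|m'|\ge(1+\mu\lambda)s$,*

$$\mathcal T_\lambda(\mathbb B(m,r))\supset\mathbb B(m',\,r-C_*+\delta\mu\lambda s).$$

*Proof.* *Step 1.* For $\omega^0\in\Sigma_\ell$, Lemma 3.3 and the inverse function theorem provide a vector $w$ with $\ell(w)<-\mu$, a number $\nu>0$, and a continuous map $Q:\mathbb B(0,2\nu)\to\mathbb R^2$ such that

$$J(Q(u))\omega^0=w+u.$$

By compactness, each side $\Sigma_\ell$ is covered by finitely many of the sets $\{\omega:\sup_a|J(a)(\omega-\omega^0)|<\nu\}$ with $\omega^0\in\Sigma_\ell$. Let $\nu_0$ be the least $\nu$ that is used.

Let $C_0\ge1$ be a bound for $|\varphi(a)-a|$ and for the operator norm of $J(a)$. We also take $C_0$ larger than $\sup|Q|+\sup_a\operatorname{dist}(a,18\pi\mathbb Z^2)$ for each $Q$ that is used. Put

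$$C_1\triangleq\frac{2C_0}{\nu_0},\qquad C_*\triangleq C_0+(3C_0+1)C_1,\qquad\delta\triangleq\frac{\min(1,\nu_0/2)}{\mu+2C_0}.$$

Given $m$, write $m=R\omega$ with $R=|m|$ and $\omega\in\Sigma_\ell$. Take the data $\omega^0,w,\nu,Q$ of a set in the cover of $\Sigma_\ell$ that contains $\omega$. Let $m'\triangleq m-\lambda Rw$. Then $|m'|\ge\ell(m')\ge(1+\mu\lambda)R$.

A point of the target ball can be written as $a'=m'+d+d'$ with $|d|\le r-C_*$ and $|d'|\le\delta\mu\lambda R$. We must solve $\mathcal T_\lambda(a)=a'$ in $\mathbb B(m,r)$. On that ball,

$$|\varphi(a)-m|\le r+C_0\le2\delta R\le R.\tag{3.8}$$

*Step 2.* Suppose $\lambda R\le C_1$. For $a\in\mathbb B(m,r)$,

$$|a'+\lambda J(a)\varphi(a)-m|\le C_0\lambda R+(r-C_*)+\lambda R+2C_0\lambda R\le r.$$

By Brouwer's theorem the map $a\mapsto a'+\lambda J(a)\varphi(a)$ has a fixed point in the ball, and this is a solution.

*Step 3.* Suppose $\lambda R>C_1$. Choose $n\in18\pi\mathbb Z^2$ nearest to $m+d$, and put $a(u)\triangleq n+Q(u)$. Then $|a(u)-m-d|\le C_0$, so $a(u)\in\mathbb B(m,r)$. By periodicity $J(a(u))\omega^0=w+u$. Hence, with $a=a(u)$,

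$$\mathcal T_\lambda(a)-a'=\lambda R\,[\mathcal E(u)-u],$$

where

$$\mathcal E(u)\triangleq\frac{a-m-d-d'}{\lambda R}-J(a)(\omega-\omega^0)-\frac{J(a)(\varphi(a)-m)}R.$$

By (3.8), $|\mathcal E(u)|\le C_0/C_1+\delta\mu+\nu+2C_0\delta\le2\nu$. So $\mathcal E$ has a fixed point $u\in\mathbb B(0,2\nu)$, and $a(u)$ is a solution. ■

### 3.3 The Lower Bound

**Theorem 3.5** *For every $\beta\ge1$ there exists $\gamma$ such that the method (2.9) for the equation (3.4) has the following properties.*

*(i) Let $q\ge2$, $N\ge1$ and $\lambda_0,\dots,\lambda_{N-1}\in(0,\frac12]$. There is a bounded $\xi_0$ with $\|F(\xi_0)\|_q\le1$ and*

$$\min_{k\le N}V(\xi_k)\ge c_q\,N^{-(q-2)/(1+\beta)}.$$

*For arbitrary positive step sizes the same holds with right-hand side $c_qN^{-(q-2)}$.*

*(ii) Let the step sizes be positive with $\lambda_k\ge1/(\beta k)$ for all large $k$, as is the case for every constant step. For each $q<\infty$ there are bounded $\xi_0$, with $\|\xi_0-\hat\xi\|_q$ arbitrarily small, such that $V(\xi_k)\to\infty$.*

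*Proof.* Let $\mu\triangleq2^{\beta+1}$, choose $\gamma$ by Lemma 3.3, and denote $\Pi_k\triangleq\prod_{j<k}(1+\mu\lambda_j)$.

*Step 1.* Let $N\le\infty$, and suppose that $L$ satisfies $\delta L\Pi_k\ge C_*(k+1)$ for all $k\le N$. We show that (3.7) has an orbit with

$$|a^0|\le2L,\qquad|a^k|\ge\tfrac12L\Pi_k\quad\text{for all }k\le N.\tag{3.9}$$

Put $s_k\triangleq L\Pi_k$ and $r_k\triangleq\delta s_k-C_*k$. Then $C_*\le r_k\le\delta s_k$ and $r_{k+1}=r_k-C_*+\delta\mu\lambda_ks_k$. Starting from any $m_0$ with $|m_0|=L$, Lemma 3.4 gives centers with $|m_k|\ge s_k$ and

$$\mathcal T_{\lambda_k}(\mathbb B(m_k,r_k))\supset\mathbb B(m_{k+1},r_{k+1}).$$

Taking successive preimages, we see that the points whose orbit stays in these balls up to a given finite time form a nonempty compact set. These sets are nested, so they have a common point. Its orbit satisfies (3.9).

*Step 2.* For (i), take $L\triangleq C_*(N+1)/\delta$ and $\xi_0\triangleq1_{\Omega_0}a^0_\iota+\frac12\zeta$, where $P(\Omega_0)=(CL)^{-q}$. For $C$ large, (3.6) gives $\|F(\xi_0)\|_q\le1$. The two terms in (3.6) are orthogonal. So by (3.9),

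$$V(\xi_k)\ge c_q\big[N^{2-q}\,\Pi_k^2+(2\theta_k)^2\big],\qquad2\theta_k=\prod_{j<k}(1-\lambda_j).$$

Since $\Pi_k\ge1$, this proves the claim for arbitrary positive steps.

By convexity, $(1-\lambda)^{-\beta}\le1+\mu\lambda$ on $[0,\frac12]$. So for steps in this range $\Pi_k\ge(2\theta_k)^{-\beta}$. The bracket is at least the geometric mean of its two terms with weights $\frac1{1+\beta}$ and $\frac\beta{1+\beta}$, which is at least $N^{-(q-2)/(1+\beta)}$.

*Step 3.* In (ii) we have $1+\mu\lambda_k\ge(k+1)/k$ for large $k$, so $\inf_k\Pi_k/(k+1)>0$. Step 1 therefore applies with $N=\infty$ and some $L$. Take $\xi_0\triangleq1_{\Omega_0}a^0_\iota$ with $P(\Omega_0)>0$ as small as we like. Then $V(\xi_k)\ge cP(\Omega_0)L^2\Pi_k^2\to\infty$. ■

The step sizes in [5] depend on the start only through a fourth moment bound, and they are below $\frac12$ for small $\varepsilon$. By part (i) with $q=4$, every rule of this kind needs at least $c\,\varepsilon^{-1-\beta}$ steps for (3.4) in the worst case.

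## 4 The Geometric Rate

The divergence above comes from the oscillation of $f$ at large $|y|$. We now exclude it.

**Assumption 4.1** *$|\sigma_y(t,x,y)|+|f_y(t,x,y)|\to0$ as $|y|\to\infty$, uniformly in $(t,x)$.*

For the purpose of solving (1.2) this is no restriction. Let $\chi$ be smooth with compact support and $\chi(y)=y$ for $|y|\le\|g\|_\infty+T\|f\|_\infty$. This interval contains all values of $Y$. So the coefficients $\sigma(t,x,\chi(y))$ and $f(t,x,\chi(y))$ satisfy Assumptions 1.1 and 4.1, and they give the same solution $(X,Y,Z)$.

### 4.1 A Smooth Lyapunov Function

We argue abstractly, so that the result can be reused in §5 and §6. Random variables may be vector valued here. Consider a map $\hat B:L^2\to L^2$ and linear operators $\hat A_e$ on $L^2$ such that, for constants $M,M_\delta\ge1$ and all $e,h\in L^2$:

**(H1)** $\hat B(0)=0$, $\ |\hat B(e)|\le M$, and $\|\hat B(e+h)-\hat B(e)\|\le M\|h\|$.

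**(H2)** $\|\hat A_eh\|_p\le M\|h\|_p$ for $p=\frac43,2,4$, and $\|\hat B(e+h)-\hat B(e)-\hat A_eh\|_1\le M\|h\|^2$.

**(H3)** For each $\delta>0$ one can write $\hat A_ee=v+v'$ with $\|v\|\le\delta\|e\|$ and $\|v'\|_4\le M_\delta\|e\|^{1/2}$.

Denote

$$\hat V(e)\triangleq\tfrac12\|e+\hat B(e)\|^2,\qquad G(e)\triangleq(I+\hat A_e^*)(e+\hat B(e)),\qquad c_0\triangleq\tfrac12(1+M)^{-2}.$$

**Lemma 4.2** *Assume (H1)–(H3), and let $\delta>0$. There exist $\Psi:L^2\to\mathbb R$, $\Psi':L^2\to L^2$, and a constant $\Lambda$ depending only on $\delta,M,M_{\delta/2}$, such that for all $e,h$,*

$$|\Psi(e)-\hat V(e)|\le\delta\|e\|^2,\qquad\|\Psi'(e)\|\le\Lambda\|e\|;\tag{4.1}$$

$$\Psi(e+h)\le\Psi(e)+\langle\Psi'(e),h\rangle+\Lambda\|h\|^2;\tag{4.2}$$

$$\langle\Psi'(e),G(e)\rangle\ge c_0\|G(e)\|^2-\delta\|e\|^2.\tag{4.3}$$

*Proof.* In this proof $C$ depends only on $M$, and we drop the argument $e$ from $\hat B,\hat A,G$.

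*Step 1.* Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. For $K\ge1$ let $\chi_K(y)\triangleq\vartheta(|y|/K)y$. Its first and second derivatives are bounded uniformly in $K$. Split $e$ into a small part $s\triangleq\chi_K(e)$ and a large part $l\triangleq e-s$. Then $|s|\le|e|1_{\{|e|\le2K\}}$ and $|l|\le|e|1_{\{|e|>K\}}$, so

$$\|l\|_1\le K^{-1}\|e\|^2,\qquad\|l\|_{4/3}\le K^{-1/2}\|e\|^{3/2}.\tag{4.4}$$

Define

$$\Psi_K(e)\triangleq\tfrac12\|e\|^2+\langle s,\hat B\rangle+\tfrac12\|\hat B\|^2,\qquad\Psi_K'(e)\triangleq e+\chi_K'(e)^\top\hat B+\hat A^*(s+\hat B).$$

Then $|\Psi_K-\hat V|=|\langle l,\hat B\rangle|\le MK^{-1}\|e\|^2$ and $\|\Psi_K'(e)\|\le C\|e\|$.

Let $\Delta s$ and $\Delta\hat B$ be the increments from $e$ to $e+h$. Both have $L^2$ norm at most $C\|h\|$, so

$$\Psi_K(e+h)-\Psi_K(e)\le\langle e,h\rangle+\langle\hat B,\Delta s\rangle+\langle s+\hat B,\Delta\hat B\rangle+C\|h\|^2.$$

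We may replace $\Delta s$ by $\chi_K'(e)h$ and $\Delta\hat B$ by $\hat Ah$, with errors of $L^1$ norm at most $C\|h\|^2$. The factors they are paired with are bounded by $2K+M$. So $\Psi_K$ satisfies (4.2) with constant $CK$.

*Step 2.* Let $G_0\triangleq(I+\hat A^*)(s+\hat B)$. Then $G=G_0+(I+\hat A^*)l$, whence

$$\|G_0\|^2+\|l\|^2\ge c_0\|G\|^2.$$

Also $\Psi'_K=G_0+l+(\chi_K'(e)^\top-I)\hat B$. The last term is bounded and vanishes on $\{|e|\le K\}$, so its norm is at most $CK^{-1}\|e\|$. Using $\hat Al=\hat Ae-\hat As$, we compute

$$\langle G_0+l,G\rangle=\|G_0\|^2+\|l\|^2+\langle2G_0+\hat A(G_0-s)+\hat Ae,\ l\rangle.$$

By (H2) and duality, $\hat A$ and $\hat A^*$ are bounded on $L^4$. By (H1), $\|\hat B\|_4\le M\|e\|^{1/2}$. Hence

$$\|2G_0+\hat A(G_0-s)\|_4\le C\|s\|_4+C\|e\|^{1/2}.$$

Now apply (H3) with $\delta/2$, Hölder's inequality and (4.4). We obtain

$$\langle\Psi_K',G\rangle\ge c_0\|G\|^2-\Big[\frac\delta2+\frac{CM_{\delta/2}}{\sqrt K}\Big]\|e\|^2-C\|s\|_4\|l\|_{4/3}.\tag{4.5}$$

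*Step 3.* The last term in (4.5) need not be small for a given $K$, but it is small on average. By Young's inequality,

$$\|s\|_4\|l\|_{4/3}\le K^{-2}E|s|^4+K^{2/3}E|l|^{4/3}\le E\{|e|^2\psi(|e|/K)\},$$

where $\psi(r)\triangleq r^21_{\{r\le2\}}+r^{-2/3}1_{\{r>1\}}$. Summing two geometric series, we get $\sum_{j\in\mathbb Z}\psi(2^{-j}r)\le9$ for every $r\ge0$.

Let $\Psi$ and $\Psi'$ be the averages of $\Psi_K$ and $\Psi'_K$ over $K=2^{m+1},\dots,2^{2m}$. Then

$$\langle\Psi',G\rangle\ge c_0\|G\|^2-\Big[\frac\delta2+CM_{\delta/2}2^{-m/2}+\frac{9C}m\Big]\|e\|^2.$$

For $m$ large this is (4.3), and Step 1 gives (4.1) and (4.2) with $\Lambda=C4^m$. ■

### 4.2 Constant Steps

**Lemma 4.3** *Assume (H1)–(H3), and that for some $\kappa_0\in(0,1]$ and $\tau\ge0$,*

$$\kappa_0\|e\|\le\|G(e)\|+\tau\qquad\text{for all }e.\tag{4.6}$$

*There exist $\lambda_*,\delta_*,c,C>0$, depending only on $\kappa_0$ and the constants in (H1)–(H3), such that the following holds. If $0<\lambda\le\lambda_*$ and*

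$$e_{k+1}=e_k-\lambda[G(e_k)+\eta_k],\qquad\|\eta_k\|\le\delta_*\|e_k\|+\tau,$$

*then $\|e_k\|\le C(1-c\lambda)^k\|e_0\|+C\tau$.*

*Proof.* Let $\delta\triangleq c_0\kappa_0^2/4$. Then $\hat V(e)\ge c_0\|G(e)\|^2\ge2\delta\|e\|^2-\tau^2$. Lemma 4.2 gives

$$\delta\|e\|^2-\tau^2\le\Psi(e)\le C\|e\|^2,\qquad\langle\Psi'(e),G(e)\rangle\ge\delta\|e\|^2-\tau^2.\tag{4.7}$$

By (4.1) and (4.2), for $\delta_*\le1$,

$$\Psi(e_{k+1})-\Psi(e_k)\le-\lambda[\delta\|e_k\|^2-\tau^2]+\lambda\Lambda\|e_k\|[\delta_*\|e_k\|+\tau]+C\lambda^2[\|e_k\|^2+\tau^2].$$

For small $\lambda_*$ and $\delta_*$ the right side is at most $-\frac12\lambda\delta\|e_k\|^2+C\lambda\tau^2$. Hence $\Psi(e_{k+1})\le(1-c\lambda)\Psi(e_k)+C\lambda\tau^2$. Iterating and using (4.7) once more proves the lemma. ■

**Theorem 4.4** *Let Assumptions 1.1 and 4.1 hold. There exist $\lambda_*,c,C>0$ such that, for every $\xi_0\in L^2$, $0<\lambda\le\lambda_*$ and $\tau\ge0$, every sequence*

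$$\xi_{k+1}=\xi_k-\lambda[\nabla V(\xi_k)+\eta_k],\qquad\|\eta_k\|\le\tau,\tag{4.8}$$

*satisfies*

$$\|\xi_k-\hat\xi\|\le C(1-c\lambda)^k\|\xi_0-\hat\xi\|+C\tau.\tag{4.9}$$

*In particular, the method (2.9) with $\lambda_k\equiv\lambda_*$ reaches $V\le\varepsilon^2$ in $O(\log(1/\varepsilon))$ steps.*

*Proof.* Write $\xi=\hat\xi+e$, and put $\hat B(e)\triangleq B(\xi)-B(\hat\xi)$ and $\hat A_e\triangleq A_\xi$. Since $F(\hat\xi)=0$, we have $G(e)=\nabla V(\xi)$. Lemma 2.1 gives (H1) and (H2), and (2.8) gives (4.6). It remains to check (H3).

Since $f$ and $\hat\xi$ are bounded, (2.1) shows that $|Y^\xi_t-E_te|\le C$. Given $\delta>0$, Assumption 4.1 therefore provides $r$, independent of $e$, such that $|\sigma_y|+|f_y|\le\delta$ along $(X^\xi,Y^\xi)$ whenever $|E_te|>r$. Put

$$v\triangleq\mathcal A_\xi\big(1_{\{|E_\cdot e|>r\}}E_\cdot e\big),\qquad v'\triangleq\mathcal A_\xi\big(1_{\{|E_\cdot e|\le r\}}E_\cdot e\big).$$

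Then $\hat A_ee=v+v'$. By (2.4), $\|v\|\le C\delta\|e\|$ and

$$\|v'\|_4^4\le CE\Big\{\Big(\int_0^T(|E_te|\wedge r)^2dt\Big)^2\Big\}\le Cr^2\|e\|^2.$$

So (H3) holds, and Lemma 4.3 gives (4.9). The last claim follows from (2.8). ■

The proof gives a very small $\lambda_*$, because of the factor $4^m$ in Lemma 4.2. We have not tried to optimize it.

## 5 Time Discretization

We show that the discrete algorithm of [5] inherits the geometric rate, uniformly in the mesh. Let $\Delta t\triangleq T/n$, $t_i\triangleq i\Delta t$, and $\pi(t)\triangleq t_i$ on $[t_i,t_{i+1})$. Define $(X^{n,\xi},Y^{n,\xi})$ by (2.1) with the integrands evaluated at time $\pi(s)$. Define $F_n,B_n,V_n,A^n_\xi$ accordingly, evaluating the right sides of (2.3) at time $\pi(t)$ as well. By the remark after (2.2), Lemma 2.1 holds for these objects uniformly in $n$. So does the verification of (H3), with $E_{\pi(t)}e$ in place of $E_te$.

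The discrete adjoint equation [5, (3.6)] starts from $\bar Y_n=F_n(\xi)$ and $\tilde Y_n=g'(X^{n,\xi}_T)F_n(\xi)$. With the derivatives evaluated at time $t_{i-1}$, it reads

$$\begin{cases}\bar Y_{i-1}=\bar Y_i-f_y\bar Y_{i-1}\Delta t-\sigma_y\int_{t_{i-1}}^{t_i}\tilde Z_tdt-\int_{t_{i-1}}^{t_i}\bar Z_tdW_t;\\ \tilde Y_{i-1}=\tilde Y_i+f_x\bar Y_{i-1}\Delta t+\sigma_x\int_{t_{i-1}}^{t_i}\tilde Z_tdt-\int_{t_{i-1}}^{t_i}\tilde Z_tdW_t.\end{cases}$$

The algorithm moves against the direction

$$G_n(\xi)\triangleq\bar Y_0+\sum_{i=1}^n[\bar Y_i-E_{t_{i-1}}\bar Y_i],$$

which is computed from $O(n)$ conditional expectations [5, §4].

**Theorem 5.1** *Let Assumptions 1.1 and 4.1 hold. There exist $n_0,\lambda_*,c,C>0$ such that the following holds for $n\ge n_0$, $0<\lambda\le\lambda_*$ and $\xi_0\in L^2$. Let*

$$\xi_{k+1}=\xi_k-\lambda[G_n(\xi_k)+\eta_k],\qquad\|\eta_k\|\le\tau,$$

*and let $z^k$ be the integrand of $\xi_k$. Then*

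$$\begin{aligned}&E\Big\{\max_i\big[|X_{t_i}-X^{n,\xi_k}_{t_i}|^2+|Y_{t_i}-Y^{n,\xi_k}_{t_i}|^2\big]+\int_0^T|Z_t-z^k_t|^2dt\Big\}\\&\qquad\le C\Big[(1-c\lambda)^{k}\|\xi_0-\hat\xi\|^2+\frac1n+\tau^2\Big].\end{aligned}\tag{5.1}$$

*Proof.* Denote $\bar G_n\triangleq\bar Y_0+\int_0^T\bar Z_tdW_t$. We use the following results of [5], valid for large $n$ and every control. By [5, Theorem 3.1], the left side of (5.1), with $\xi$ in place of $\xi_k$, is at most $CV_n(\xi)+C/n$. In particular so is $\|\xi-\hat\xi\|^2$. By [5, (3.5)], $V_n(\hat\xi)\le C/n$. By [5, (3.10)–(3.12)],

$$E\Big\{\max_i|\bar Y_i|^2+\int_0^T|\tilde Z_t|^2dt\Big\}\le CV_n,\qquad V_n\le C\|\bar G_n\|^2,\qquad\|G_n-\bar G_n\|^2\le\frac CnV_n.\tag{5.2}$$

*Step 1.* We compare $G_n$ with $\nabla V_n$. By [5, (3.7)–(3.8)], $\langle\nabla V_n-\bar G_n,h\rangle=\sum_iE\{I_i\}$ for every $h$, where

$$|I_i|\le C\Big[\Big|\int_{t_{i-1}}^{t_i}\tilde Z_tdt\Big|+|\bar Y_{i-1}|\Delta t\Big]\Big[|E_{t_i}h-E_{t_{i-1}}h|+\big(|S_{t_{i-1}}|+|E_{t_{i-1}}h|\big)\big(|W_{t_i}-W_{t_{i-1}}|+\Delta t\big)\Big].$$

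Here $S$ solves the discrete version of (2.3) with input $E_\cdot h$. The second moments of the first factors sum to at most $CV_n/n$, by (5.2). Those of the second factors sum to at most $C\|h\|^2$. By the Cauchy–Schwarz inequality, $\|\nabla V_n-\bar G_n\|^2\le CV_n/n$. Together with (5.2), for large $n$ this gives

$$\|G_n-\nabla V_n\|^2\le\frac CnV_n,\qquad V_n\le C\|\nabla V_n\|^2.\tag{5.3}$$

*Step 2.* Write $\xi=\hat\xi+e$, and put $\hat B(e)\triangleq B_n(\xi)-B_n(\hat\xi)$ and $\hat A_e\triangleq A^n_\xi$. Conditions (H1)–(H3) hold uniformly in $n$. Since $e+\hat B(e)=F_n(\xi)-F_n(\hat\xi)$, we have

$$\|G(e)-\nabla V_n(\xi)\|\le Cn^{-1/2},\qquad V_n(\xi)\le C\|e\|^2+\frac Cn.\tag{5.4}$$

Combining (5.3) and (5.4) with $\|e\|^2\le CV_n(\xi)+C/n$, we get

$$\|e\|\le C\|G(e)\|+Cn^{-1/2},\qquad\|G_n(\xi)-G(e)\|\le Cn^{-1/2}(\|e\|+1).$$

So for large $n$, Lemma 4.3 applies with $\tau+Cn^{-1/2}$ in place of $\tau$. It bounds $\|\xi_k-\hat\xi\|^2$ by the right side of (5.1). Now (5.4) and [5, Theorem 3.1] finish the proof. ■

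Take $\xi_0=0$, $\lambda=\lambda_*$, $\tau\le\varepsilon$ and $n$ of order $\varepsilon^{-2}$. After truncation, every FBSDE covered by [5] is thus solved to accuracy $O(\varepsilon)$ with $O(\log(1/\varepsilon))$ descent steps, that is, with $O(\varepsilon^{-2}\log(1/\varepsilon))$ conditional expectations.

## 6 A Further Extension

In §4 the restriction to scalar equations was needed only for (2.8). We now consider (1.1) with $X,Y,W$ of arbitrary dimensions, and define $F,B,V$ by running (1.1) forward as before.

**Theorem 6.1** *Assume that:*

- *$b,\sigma,f,g$ are bounded, measurable, and $C^2$ in $(x,y,z)$ with bounded first and second derivatives;*
- *$b_y,\sigma_y,f_y\to0$ as $|y|\to\infty$, and $b_z,f_z\to0$ as $|z|\to\infty$, uniformly in the other variables;*
- *(1.1) has a solution with bounded $Z$, whose control is $\hat\xi$.*

*Then (4.9) holds, with some constants, for all small $\lambda$ and all sequences (4.8) if and only if*

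$$\|\xi-\hat\xi\|\le C\|\nabla V(\xi)\|\qquad\text{for some }C\text{ and all }\xi\in L^2.\tag{6.1}$$

*Condition (6.1) holds if $b,\sigma$ do not depend on $(y,z)$, and also if $T$ is small in terms of the Lipschitz constants.*

*Proof.* For necessity, apply (4.9) to the constant sequence $\xi_k\equiv\xi$ with $\eta_k\equiv-\nabla V(\xi)$, and let $k\to\infty$.

For sufficiency we check (H1)–(H3). For $h=Eh+\int_0^T\zeta_tdW_t$, the source terms of the linearized system are now $b_yE_th+b_z\zeta_t$ and $-f_yE_th-f_z\zeta_t$ in the drift, and $\sigma_yE_th$ in the diffusion. So (2.5) follows from (2.2) and the inequalities of Doob and Burkholder–Davis–Gundy. The Taylor remainders contain a new term of size $C|\zeta_t|^2$, but only in the drift, since $\sigma$ does not depend on $z$. Hence (2.6) holds with $p=1$. This gives (H1), (H2), and the formula for $\nabla V$.

For (H3) take $h=e=\xi-\hat\xi$, so that $\zeta=z-Z$. Split $E_te$ at a level $r$ as in Theorem 4.4, and split $\zeta_t$ at the same level. Since $Z$ is bounded, $b_z$ and $f_z$ are small on $\{|\zeta_t|>r\}$ when $r$ is large. The estimates of $v$ and $v'$ are then unchanged, and Lemma 4.3 applies.

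Suppose the equation is decoupled. Then $\xi$ is recovered by solving a Lipschitz BSDE with terminal value $g(X_T)+F(\xi)$, so $\|\xi-\hat\xi\|\le C\|F(\xi)\|$. Likewise $(I+A_\xi)h=\eta$ is a linear BSDE with bounded coefficients, so $I+A_\xi$ has a uniformly bounded inverse. These two facts give (6.1).

Finally, for $T\le1$, (2.2) bounds both $\|A_\xi\|$ and the Lipschitz constant of $B$ by $C\sqrt T$. So the same two facts hold when $T$ is small. ■
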